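# Unbiased Estimation of Volume Under Ordered Three-Class ROC Surface (VUS) Based on Partial Sorting: Tight Bounds on Comparisons and Rounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The volume under the ordered three-class ROC surface (VUS) can be estimated by sorting the $N$ pooled observations and running a linear-time dynamic program. The sort dominates the cost, although only one noisy number is wanted. In this paper, we determine how much sorting is necessary when the data are accessed through pairwise comparisons. Let the class sizes be $n_1,n_2,n_3$. Allow an unbiased estimator to exceed the minimum variance by at most $\varepsilon/N$ under every continuous population, where $0\le\varepsilon\le1$, and put $Q=\min\{\varepsilon^{-1/2},n_2,n_1+n_3\}$. For all sample sizes, we prove that the optimal worst-case expected number of comparisons lies between $N(\log_2Q-13)$ and $N(\log_2Q+5)$. With $r\le\log_2Q$ parallel rounds, it is of order $rNQ^{1/r}$ once $Q$ exceeds an absolute constant. The lower bounds rest on a variance inequality for order polytopes. We also treat any fixed number of classes of proportional sizes, under a fixed piecewise regular population with nondegenerate influence functions. There we find the sharp leading constant as $N\to\infty$ and then $\varepsilon\to0$, and we show that linearly many comparisons never give full asymptotic efficiency.

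**INDEX TERMS** Receiver operating characteristic (ROC), volume under the ROC surface (VUS), unbiased estimation, comparison complexity, order polytope.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\theta,\ \hat\theta$ | Population VUS and complete sample VUS |
| $T$ | Output of a comparison algorithm |
| $N$ | Total sample size |
| $m$ | $\min\{n_2,\ n_1+n_3\}$ |
| $Q$ | $\min\{\varepsilon^{-1/2},m\}$, with $Q=m$ if $\varepsilon=0$ |
| $\mathbb P,\ \mathbb E,\ \mathbb V$ | Probability, expectation and variance |
| $\mathcal I(\cdot)$ | Indicator of an event |
| $\mathcal U(a,b)$ | Uniform distribution on $(a,b)$ |
| $\log$ | Logarithm to base 2 |

## I. INTRODUCTION

When a diagnostic task has three ordered outcomes, the accuracy of a marker is commonly summarized by the VUS. This is the probability that three measurements, one from each class, appear in the correct order [1], [2]. Waegeman *et al.* [3] reduced the cost of estimating the variance of the sample VUS to quadratic order. Liu *et al.* [4] then obtained unbiased estimates of both the VUS and this variance in linearithmic time. Their method sorts the pooled sample into blocks and runs a dynamic program over the block counts. Everything except the sort takes linear time.

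It is natural to ask whether the sort is needed. The sample VUS has a standard error of order $N^{-1/2}$ for balanced classes, so a much smaller computational error is harmless. Can $\mathcal O(N)$ comparisons give an unbiased estimator that is asymptotically as accurate? If not, how much accuracy does each comparison buy, and what is lost when the comparisons must be made in a few parallel rounds, as in hardware?

Earlier work leaves these questions open. Incomplete U-statistics [5] average over randomly chosen triples, and they spend of order $N/\varepsilon$ comparisons for an excess variance of $\varepsilon/N$. Kong and Zheng [6] do much better by first dividing the data into ordered groups. However, they count kernel evaluations and do not charge for the grouping. Hu *et al.* [7] showed that *exact* evaluation of the Mann–Whitney statistic needs linearithmically many comparisons for samples of comparable size. Giesen *et al.* [8] and Alon and Azar [9] determined the order of the cost of approximate sorting, sequentially and in rounds. These last bounds concern the recovery of a whole ranking. They do not apply to a single number, in which the errors of individual ranks may cancel.

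The major contribution of this work is to show that no adaptive choice of comparisons can arrange substantially more cancellation than independent errors would give. Combined with simple algorithms based on partial sorting, this determines the number of comparisons per observation up to an absolute additive constant, for all class sizes and all $\varepsilon\in[0,1]$. Up to constant factors, the worst-case excess variance after $c$ comparisons per observation decays as $4^{-c}/N$, until exact evaluation becomes affordable. We also determine the cost in $r$ rounds up to a constant factor. In particular, the best nonadaptive design needs of order $\varepsilon^{-1/2}$ comparisons per observation for small $\varepsilon\ge m^{-2}$.

The paper proceeds as follows. Section II sets up the model. Section III gives the algorithms, and Section IV proves the matching lower bounds. Section V treats fixed populations with $k$ classes. Section VI concludes.

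## II. PROBLEM FORMULATION

### A. VUS AND COMPARISON ALGORITHMS

For $i=1,2,3$, let $X_{i1},\dots,X_{in_i}$ be i.i.d. with continuous distribution function $F_i$, the three samples being independent. Ties have probability zero and are ignored. The VUS and its sample version are

$$\theta=\mathbb P(X_1<X_2<X_3),\qquad \hat\theta=\frac1{n_1n_2n_3}\sum_{j_1,j_2,j_3}\mathcal I(X_{1j_1}<X_{2j_2}<X_{3j_3}).\tag{1}$$

A *comparison algorithm* knows the class labels and may use random numbers. It learns about the measurements only by asking which of two observations is larger, and it finally outputs a number $T$. It uses $r$ *rounds* if its questions come in $r$ batches, each chosen from the answers to earlier batches. It is *unbiased* if $\mathbb E(T)=\theta$ for every continuous population $(F_1,F_2,F_3)$.

The model includes the method of [4] with quick sort or merge sort. It excludes methods that inspect the digits of the measurements or do arithmetic on them.

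### B. EXCESS VARIANCE

The within-class order statistics are sufficient and complete [10]. Hence the conditional expectation of an unbiased $T$ given them is $\hat\theta$, and

$$\mathbb V(T)-\mathbb V(\hat\theta)=\mathbb E(T-\hat\theta)^2.\tag{2}$$

For $0\le\varepsilon\le1$, let $c(\varepsilon)$ be the infimum of those $c$ for which some unbiased algorithm, under every continuous population, makes at most $cN$ comparisons on average and has excess variance (2) at most $\varepsilon/N$. Define $c_r(\varepsilon)$ in the same way for $r$-round algorithms. Both quantities depend on $n_1,n_2,n_3$.

## III. EFFICIENT ALGORITHMS

### A. UNBIASED ESTIMATOR—SEQUENTIAL VERSION

We combine random pivots, as in samplesort [11], with the dynamic program of [4]. The idea of grouping first and sampling afterwards appears in [6].

A set of pivots cuts the line into open intervals, called *cells*. The cells and the individual pivots, in increasing order, are the *blocks*.

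*Lemma 1:* Let $S$ be a nonempty finite set of reals and let $x\notin S$. Draw $B$ pivots uniformly from $S$ with replacement, and let $\beta(x)$ be the fraction of $S$ lying in the cell of $x$. Then $\mathbb E\beta(x)^2\le6/(B+1)^2$.

*Proof:* The quantity $\mathbb E\beta(x)^2$ is the probability that two further independent draws both fall in the cell of $x$. Order all $B+2$ draws, breaking ties at random. On that event, the extra draws are the two nearest to $x$ on the left, the two nearest on the right, or the nearest on each side. By exchangeability, the probability is at most $3/\binom{B+2}2$. □

Take pivots from Class 2. Let $a_{ij}$ be the number of Class-$i$ observations in Block $j$, and put

$$L=\frac1{n_1n_2n_3}\sum_{j_1<j_2<j_3}a_{1j_1}a_{2j_2}a_{3j_3}.\tag{3}$$

The dynamic program of [4] evaluates (3) in time linear in the number of blocks.

Call a triple $(x,y,z)$ from Classes 1, 2, 3 *undecided* if $y$ shares a cell with $x$ or with $z$. Let $W$ be the fraction of all triples that are undecided. Any other triple is increasing exactly when its blocks are strictly increasing. Thus $\hat\theta-L$ is the fraction of all triples that are both undecided and increasing.

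> **Algorithm 1** (integer parameter $d\ge1$)
> 1. Draw $2^d-1$ pivots uniformly from Class 2 with replacement.
> 2. Sort the distinct pivots by binary insertion, and locate all other observations by binary search.
> 3. Compute $L$ and $W$. If $W=0$, return $L$.
> 4. Draw $N$ undecided triples independently and uniformly. Let $\bar h$ be the fraction of them that are increasing.
> 5. Return $T=L+W\bar h$.

Drawing the triples needs only the block memberships, and hence no comparisons.

*Theorem 1:* On every data set without ties, Algorithm 1 makes at most $(d+2)N$ comparisons and satisfies

$$\mathbb E(T\mid\text{data})=\hat\theta,\qquad\mathbb V(T\mid\text{data})\le\frac{6\cdot4^{-d}}N.\tag{4}$$

Moreover, $\hat\theta$ can be computed exactly with at most $N(\log m+1)$ comparisons.

*Proof:* Step 2 costs at most $d$ comparisons per observation, and Step 4 costs at most two per triple. Given the data and the pivots, $T$ has mean $\hat\theta$ and variance at most $W^2/(4N)$. With $S$ equal to the Class-2 sample,

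$$W\le\frac1{n_1}\sum_j\beta(X_{1j})+\frac1{n_3}\sum_j\beta(X_{3j}).\tag{5}$$

Lemma 1 and Minkowski's inequality give $\mathbb E(W^2\mid\text{data})\le24\cdot4^{-d}$, which yields (4).

For exact evaluation, divide the data into two *sides*: Class 2, and the union of Classes 1 and 3. The order relations between the sides determine $\hat\theta$. Use all $m$ members of the smaller side as pivots in Step 2. This costs at most $\lceil\log(m+1)\rceil\le\log m+1$ comparisons per observation. □

*Remark 1:* If all $n_i\ge2$, then $\mathbb V(T)$ can also be estimated without bias, using $o(N)$ further comparisons. The statistic $W^2\bar h(1-\bar h)/(N-1)$ is unbiased for the excess (2). By [4, Eq. (7)], $\mathbb V(\hat\theta)$ is a known linear combination of $\theta$, $\theta^2$ and six other probabilities. The method of [4], applied to subsamples of sizes $\max\{2,\lfloor n_i^{2/3}\rfloor\}$, estimates each of these without bias. For $\theta^2$, one takes the squared subsample VUS minus its unbiased variance estimate.

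### B. UNBIASED ESTIMATOR—PARALLEL VERSION

*Theorem 2:* For all sample sizes, all $0\le\varepsilon\le1$ and all integers $r\ge1$,

$$c_r(\varepsilon)\le(r+2)\lceil4Q^{1/r}\rceil.\tag{6}$$

*Proof:* Put $B=\lceil4Q^{1/r}\rceil$ and condition on the data. Suppose first that $Q=\varepsilon^{-1/2}$.

Start with the whole line as one cell. In each round, every cell containing Class-2 observations draws $B$ pivots from them, uniformly with replacement. Every observation in the cell is compared with each of these pivots. A round therefore costs at most $BN$ comparisons.

Let $L_t$, $W_t$ and $\beta_t(x)$ be the quantities above after $t$ rounds, with $\beta_t$ measured as a fraction of all of Class 2. Applying Lemma 1 within the current cell of $x$ in each round gives $\mathbb E\beta_t(x)^2\le(6/B^2)^t$. By (5), $\mathbb EW_t^2\le4(6/B^2)^t$.

In round $r$, also test $BN$ independent triples drawn uniformly from those undecided after round $r-1$, if there are any. Let $\bar h$ be the fraction of them that are increasing and still undecided after round $r$. Return $T=L_r+W_{r-1}\bar h$.

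Given all pivots, $T$ has mean $\hat\theta$. Each sampled triple counts with probability at most $W_r/W_{r-1}$, so the conditional variance is at most $W_{r-1}W_r/(BN)$. By the Cauchy–Schwarz inequality,

$$N\,\mathbb E(T-\hat\theta)^2\le\frac4B\Big(\frac{\sqrt6}B\Big)^{2r-1}\le2\Big(\frac6{B^2}\Big)^r\le\varepsilon.$$

The total cost is at most $(r+2)BN$.

If $Q=m$, run $r-1$ such rounds with pivots from the smaller side. In the last round, compare all pairs from opposite sides that share a cell. This determines $\hat\theta$ exactly. The expected cost of the last round is at most $Nm(\sqrt6/B)^{r-1}\le BN$. □

## IV. LOWER BOUNDS

### A. TWO INEQUALITIES FOR ORDER POLYTOPES

Let $J_1,\dots,J_n$ be bounded open intervals, let $E$ be a set of ordered pairs, and suppose that

$$P=\{u\in J_1\times\dots\times J_n:\ u_i<u_j\text{ for all }(i,j)\in E\}\tag{7}$$

is nonempty. Let $U$ be uniform on $P$. Given the other coordinates, $U_i$ is uniform on its *window* $I_i=(\alpha_i,\omega_i)$, where

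$$\alpha_i=\max\big(\{\inf J_i\}\cup\{U_j:(j,i)\in E\}\big),\qquad\omega_i=\min\big(\{\sup J_i\}\cup\{U_j:(i,j)\in E\}\big).$$

Let $\xi_i=1$ if $U_i$ lies in the right half of its window, and $\xi_i=-1$ otherwise. Then $\xi_i$ has mean zero given the other coordinates. The key fact is that sums of these signs have at most twice the variance they would have under independence, however many constraints there are.

*Lemma 2:* For all real $w_1,\dots,w_n$,

$$\mathbb E\Big(\sum_iw_i\xi_i\Big)^2\le2\sum_iw_i^2.\tag{8}$$

*Proof:* For $u\in\mathbb R^n$, let $\rho_i(u)$ be the smallest distance from $u_i$ to an endpoint of $J_i$ or to a coordinate $u_j$ with $(i,j)\in E$ or $(j,i)\in E$. Define the vector field $v$ by $v_i=w_i\rho_i$. It is Lipschitz and piecewise affine.

On $P$ we have $\rho_i=\min\{u_i-\alpha_i,\omega_i-u_i\}$. Hence, almost everywhere on $P$, $\partial_i\rho_i=-\xi_i$, and at most one other partial derivative of $\rho_i$ is nonzero, with value $\pm1$. The Jacobian matrix $Dv$ therefore satisfies

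$$\operatorname{tr}Dv=-\sum_iw_i\xi_i,\qquad\operatorname{tr}[(Dv)^2]\le\sum_{i,j}(\partial_jv_i)^2\le2\sum_iw_i^2.\tag{9}$$

For small $|t|$, the map $\Phi_t(u)=u+tv(u)$ is a bijection of $\mathbb R^n$ by the contraction principle, and its Jacobian determinant is positive. If $(i,j)\in E$, then $\rho_i,\rho_j\le|u_i-u_j|$. Thus $\Phi_t$ preserves the sign of $u_i-u_j$ when $2|t|\max_i|w_i|<1$. It likewise preserves the position of $u_i$ relative to each endpoint of $J_i$.

It follows that $\Phi_t(P)=P$. A change of variables gives

$$\mathbb E\det\big(\mathrm{Id}+t\,Dv(U)\big)=1$$

for all small $|t|$. The left side is a polynomial in $t$, and its $t^2$ coefficient must vanish. That is, $\mathbb E(\operatorname{tr}Dv)^2=\mathbb E\operatorname{tr}[(Dv)^2]$. Now (8) follows from (9). □

*Remark 2:* We have $\mathbb E(\xi_iU_i)=\mathbb E|I_i|/4$, and $\mathbb E(\xi_iU_j)=0$ for $j\ne i$. Taking $w_i=a_i\mathbb E|I_i|$ and using the Cauchy–Schwarz inequality gives

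$$\mathbb V\Big(\sum_ia_iU_i\Big)\ge\frac1{32}\sum_ia_i^2(\mathbb E|I_i|)^2$$

for coefficients of arbitrary signs. For a single coordinate, the bound with constant $1/12$ is recorded by Aires and Kahn [12]. The determinant identity in the proof is classical, and deformations that respect hard constraints are used to bound fluctuations from below in statistical physics [13].

The next lemma uses Stanley's transfer map [14]. Windows are related to volume through the same map in [12].

*Lemma 3:* $\displaystyle\operatorname{vol}(P)\le\prod_i\Big(\frac e2\,\mathbb E|I_i|\Big)$.

*Proof:* Put $Y_i=U_i-\alpha_i$, and list the coordinates in an order compatible with $E$. Each $\alpha_i$ then depends only on earlier coordinates. Hence $U\mapsto Y$ is injective and piecewise affine, with a unit triangular Jacobian matrix. So $Y$ has differential entropy $\log\operatorname{vol}(P)$.

This entropy is at most the sum of the marginal entropies, and a positive random variable of mean $\mu$ has entropy at most $\log(e\mu)$. Since $\mathbb EY_i=\mathbb E|I_i|/2$, the lemma follows. □

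### B. WINDOWS LEFT BY AN ALGORITHM

Number the pooled observations $U_1,\dots,U_N$. Let $\mathcal S$ be side information that includes the random numbers of the algorithm. Suppose that $\mathcal S$ specifies a set $A$ of *active* observations and the values of all the others. Suppose also that, given $\mathcal S$, the active observations are independent and uniform on intervals $J_i$ from a fixed finite collection.

Let $Z$ be the string of answers received by the algorithm. Given $\mathcal S$, a particular string occurs exactly when the data satisfy the inequalities it records. Thus, given $(\mathcal S,Z)$, the active observations are uniform on a polytope $P$ of the form (7). Comparisons with inactive observations merely shorten the intervals.

Let $I_i$ and $\xi_i$ refer to this polytope. With $J_i$ denoting the original intervals, write

$$\nu=\mathbb E|A|>0,\qquad\delta=\frac1\nu\,\mathbb E\sum_{i\in A}|I_i|,\qquad\Lambda=\frac1\nu\,\mathbb E\sum_{i\in A}\log|J_i|.$$

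*Lemma 4:* Suppose that the algorithm makes at most $cN$ comparisons on average. For every square-integrable function $f$ of the data and all signs $s_i=\pm1$ determined by $\mathcal S$,

$$\mathbb E\sum_{i\in A}s_i\xi_if\le\sqrt{2\nu\,\mathbb E(T-f)^2}.\tag{10}$$

Furthermore,

$$\delta\ge\frac2e\,2^{\Lambda-cN/\nu}.\tag{11}$$

If all observations are active and the algorithm uses $r$ rounds, then also

$$\delta\ge2^\Lambda(1+2c/r)^{-r}.\tag{12}$$

*Proof:* For (10), we may assume that its right side is finite. Put $G=\sum_{i\in A}s_i\xi_i$. Given $(\mathcal S,Z)$, the output $T$ is constant, while $G$ has mean zero and, by Lemma 2, second moment at most $2|A|$. Therefore $\mathbb E(Gf)=\mathbb E[G(f-T)]$, and the Cauchy–Schwarz inequality gives (10).

Given $\mathcal S$, the observed string has probability $\operatorname{vol}(P)/\prod_{i\in A}|J_i|$. The possible strings form a binary prefix code, so their entropy is at most their expected length. Hence

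$$\mathbb E\log\operatorname{vol}(P)\ge\nu\Lambda-cN.$$

Jensen's inequality and Lemma 3 now give

$$\log\delta\ge\frac1\nu\,\mathbb E\sum_{i\in A}\log\mathbb E\big(|I_i|\,\big|\,\mathcal S,Z\big)\ge\log\frac2e+\Lambda-\frac{cN}\nu,$$

which is (11).

For (12), let $I_i^{t}$ be the window after $t$ rounds, and let $d_{it}$ be the number of comparisons involving $U_i$ in round $t$. Condition on $\mathcal S$, on all observations except $U_i$, and on the answers in the first $t-1$ rounds. Then $U_i$ is uniform on $I_i^{t-1}$. Round $t$ cuts this interval into at most $1+d_{it}$ fixed pieces, and $I_i^t$ is the piece containing $U_i$. Consequently,

$$\mathbb E\log\big(|I_i^{t-1}|/|I_i^t|\big)\le\mathbb E\log(1+d_{it}).$$

Sum over $i$ and $t$. Since $\mathbb E\sum_{i,t}d_{it}\le2cN$, concavity gives

$$\frac1N\sum_i\mathbb E\log|I_i|\ge\Lambda-r\log(1+2c/r).$$

A further use of Jensen's inequality proves (12). □

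We will bound the left side of (10) as follows. Fix $(\mathcal S,Z)$ and all observations except $U_i$. Let $g(u)$ be the value of $s_if$ when $U_i=u$, and let $o$ be the midpoint of $I_i$. The conditional mean of $s_i\xi_if$ is

$$\frac1{|I_i|}\int_0^{|I_i|/2}[g(o+t)-g(o-t)]\,dt.\tag{13}$$

If $g$ is nondecreasing, (13) is at least one quarter of the increase of $g$ over the middle half of $I_i$. If $g'\ge\gamma$, it is at least $\gamma|I_i|/4$.

### C. OPTIMALITY FOR ALL SAMPLE SIZES

For balanced samples, the error in the usual linear approximation to $\hat\theta$ can exceed the permitted error once $\varepsilon$ is much smaller than $1/N$. We therefore work with the step function $\hat\theta$ itself.

*Theorem 3:* For all $n_1,n_2,n_3\ge1$, all $0\le\varepsilon\le1$ and all integers $r\ge1$,

$$\log Q-13\le c(\varepsilon)\le\log Q+5,\tag{14}$$

$$\frac r2\Big[(2^{-13}Q)^{1/r}-1\Big]\le c_r(\varepsilon)\le(r+2)\lceil4Q^{1/r}\rceil.\tag{15}$$

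In particular, $c_r(\varepsilon)=\Theta(rQ^{1/r})$ with absolute constants when $Q\ge2^{26}$ and $r\le\log Q$.

The lower bounds hold for every algorithm, biased or not, that satisfies $\mathbb E(T-\hat\theta)^2\le\varepsilon/N$ under the single population

$$X_1\sim\mathcal U(0,\tau),\quad X_2\sim\mathcal U(0,1),\quad X_3\sim\mathcal U(\tau,1),\qquad\tau=\frac{n_1}{n_1+n_3}.\tag{16}$$

*Proof:* The upper bound in (14) follows from Theorem 1, using exact evaluation if $Q=m$ and $d=\lceil\frac12\log(6/\varepsilon)\rceil$ otherwise. The upper bound in (15) is Theorem 2.

For the lower bounds, consider an algorithm that makes $cN$ comparisons on average under (16) and has the stated error.

- **Step 1: Side information.** Let $\mathcal S$ reveal on which side of $\tau$ each observation lies. All observations are active, and each $J_i$ is $(0,\tau)$ or $(\tau,1)$. Thus $\nu=N$ and

$$\Lambda=\tau\log\tau+(1-\tau)\log(1-\tau)\ge-1.$$

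- **Step 2: Jumps of $\hat\theta$.** With $x,y,z$ ranging over Classes 1, 2, 3,

$$\hat\theta=\frac{\#\{(x,y):x<y<\tau\}}{n_1n_2}+\frac{\#\{(y,z):\tau<y<z\}}{n_2n_3}.$$

  The *partners* of a Class-2 observation are the observations of Classes 1 and 3. The partners of any other observation are those of Class 2. Let $\mu_i\ge m$ be the number of partners of $U_i$.

  For a sign $s_i$ determined by $\mathcal S$, the function $s_i\hat\theta$ is nondecreasing in $U_i$ on $J_i$. At each partner in $J_i$, it jumps by at least $1/[n_2(n_1+n_3)]\ge1/(\mu_iN)$. Let $K_i$ be the number of partners in the middle half of $I_i$. By (13),

$$\mathbb E(s_i\xi_i\hat\theta)\ge\frac{\mathbb EK_i}{4\mu_iN}.\tag{17}$$

- **Step 3: Long windows contain many partners.** The window depends on the data, so we need a bound that holds for all intervals around $U_i$ at once. In this step we do not condition on $\mathcal S$ or $Z$.

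  For a fixed interval $D\subset(0,1)$, the number of partners in $D$ is independent of $U_i$ and is a sum of independent indicators. By the choice of $\tau$, its mean is $\mu_i|D|$. Call $D$ *sparse* if this number is below $\mu_i|D|/2$. By the Chernoff bound, this has probability at most $e^{-\mu_i|D|/8}$.

  Let $R_i$ be the largest $\ell$ for which some sparse dyadic subinterval of $(0,1)$, of length $\ell$, lies in $(U_i-8\ell,U_i+8\ell)$. Put $R_i=0$ if there is none. For each $\ell$ there are at most 16 candidates, so

$$\mathbb ER_i\le16\sum_{\ell=1,\frac12,\frac14,\dots}\ell e^{-\mu_i\ell/8}\le32\int_0^\infty e^{-\mu_it/8}\,dt=\frac{256}{\mu_i}.$$

  The middle half of $I_i$ contains a dyadic interval of some length $\ell$ with $|I_i|/8<\ell\le|I_i|/4$. This interval lies in $(U_i-8\ell,U_i+8\ell)$. If $|I_i|\ge8R_i$, it is not sparse, and so $K_i\ge\mu_i|I_i|/16$. In every case, therefore, $K_i\ge\mu_i(|I_i|-8R_i)/16$. Substitution into (17) yields

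$$\sum_i\mathbb E(s_i\xi_i\hat\theta)\ge\frac1{64}\Big(\delta-\frac{2048}m\Big).\tag{18}$$

- **Step 4: Conclusion.** By (10), the left side of (18) is at most $\sqrt{2\varepsilon}$. Hence

$$\delta\le64\sqrt{2\varepsilon}+\frac{2048}m\le\frac{2139}Q.\tag{19}$$

  On the other hand, (11) gives $\delta\ge2^{-c}/e$. Since $2139e<2^{13}$, the lower bound in (14) follows. For $r$ rounds, (12) and (19) give $(1+2c/r)^r\ge Q/4278\ge2^{-13}Q$, which proves the lower bound in (15).

Finally, if $Q\ge2^{26}$ and $r\le\log Q$, then $(2^{-13}Q)^{1/r}\ge\sqrt2$. The left side of (15) is then at least $2^{-14}(1-2^{-1/2})\,rQ^{1/r}$, while the right side is at most $15rQ^{1/r}$. □

## V. DISCUSSION

### A. FIXED POPULATIONS WITH $k$ CLASSES—LOWER BOUND

Theorem 3 is a worst-case statement. We now show that the obstruction is present for ordinary populations and for any fixed number $k\ge2$ of classes. Let $\theta=\mathbb P(X_1<\dots<X_k)$, define $\hat\theta$ as in (1), and put

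$$\varphi_i(x)=\mathbb P(X_1<\dots<X_{i-1}<x<X_{i+1}<\dots<X_k).$$

Up to centering, $\varphi_i$ is the influence function of Class $i$.

Call the population *piecewise regular* if every class has a density and finitely many points cut the line into open intervals with the following property. On each interval, all densities are continuous, and each $\varphi_i'$ is either identically zero or nowhere zero. Continuity of the densities makes $\varphi_i'$ continuous on these intervals.

Assume that $n_i/N\to\lambda_i>0$, and define

$$p=\sum_{i=1}^k\lambda_i\,\mathbb P\big(\varphi_i'(X_i)\ne0\big).\tag{20}$$

For three normal classes, $\varphi_1'$ and $\varphi_3'$ never vanish and $\varphi_2=F_1(1-F_3)$ is strictly log-concave, so $p=1$. For the balanced example $\mathcal U(0,2),\mathcal U(1,3),\mathcal U(2,4)$ of [4], $p=2/3$.

*Theorem 4:* Fix a piecewise regular population, let $n_i/N\to\lambda_i>0$, and let $0<p'<p$. There is $\kappa>0$ such that, for every $c\ge0$, every sequence of algorithms making at most $cN$ comparisons on average satisfies

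$$\liminf_{N\to\infty}N\,\mathbb E(T-\hat\theta)^2\ge\kappa\,4^{-c/p'}.\tag{21}$$

Moreover, $\sqrt N(T-\hat\theta)$ does not tend to zero in probability. Unbiasedness is not required.

*Proof:* Put $f=\theta+\sum_in_i^{-1}\sum_j[\varphi_i(X_{ij})-\theta]$. The Hoeffding decomposition [15] gives $\mathbb E(\hat\theta-f)^2=\mathcal O(N^{-2})$, so it suffices to prove (21) with $f$ in place of $\hat\theta$.

Take lower Riemann sums of the density of Class $i$ over compact subintervals of the pieces on which $\varphi_i'\ne0$. This writes $F_i$ as a mixture of finitely many uniform distributions and a remainder. We can make the total weight of the uniform components, averaged with weights $\lambda_i$, larger than $p'$. By compactness, there are $\gamma,\ell>0$ such that each uniform component of $F_i$ has an interval of length at least $\ell$, on which $\varphi_i'$ has constant sign and $|\varphi_i'|\ge\gamma$.

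Let $\mathcal S$ reveal the component of each observation, and also its value if it comes from the remainder. The other observations are active. Then $\Lambda\ge\log\ell$, and $\nu\ge p'N$ for large $N$.

As a function of any active observation, $f$ has slope of constant sign and of size at least $\gamma/N$. Choose the signs in (10) accordingly. By (13), the left side of (10) is at least $\gamma\nu\delta/(4N)$. Together with (11), this gives

$$N\,\mathbb E(T-f)^2\ge\frac{\gamma^2\nu\delta^2}{32N}\ge\frac{\gamma^2\ell^2p'}{8e^2}\,4^{-c/p'}.$$

For the last assertion, suppose that $\sqrt N(T-\hat\theta)\to0$ in probability. Let $T^{(b)}$ and $\hat\theta^{(b)}$ be obtained by clipping $T$ and $\hat\theta$ to $[\theta-b/\sqrt N,\theta+b/\sqrt N]$. Bounded convergence gives $N\mathbb E(T^{(b)}-\hat\theta^{(b)})^2\to0$.

The variables $N(\hat\theta-\theta)^2$ are uniformly integrable, because $\sqrt N(f-\theta)$ has bounded fourth moments and $N\mathbb E(\hat\theta-f)^2\to0$. Hence $\limsup N\mathbb E(T^{(b)}-\hat\theta)^2$ is arbitrarily small for large $b$. This contradicts (21) applied to $T^{(b)}$. □

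### B. FIXED POPULATIONS WITH $k$ CLASSES—MATCHING ALGORITHM

The exponent in (21) can be attained without knowing the population. The algorithm uses a first-order expansion around a pilot sample, together with randomized truncation in the spirit of [16].

*Theorem 5:* For each integer $d\ge1$ there is an unbiased $k$-class algorithm with the following property. If the population is piecewise regular and $n_i/N\to\lambda_i>0$, then the algorithm makes at most $[pd+C+o(1)]N$ comparisons on average, and

$$\limsup_{N\to\infty}N\,\mathbb E(T-\hat\theta)^2\le k^24^{-d}\sum_i\lambda_i^{-1}.\tag{22}$$

The constant $C$ depends only on $k$ and the number of pieces.

*Proof:* Put $M=\lfloor N^{2/3}\rfloor$ and $\eta=N^{-1/6}$. If some $n_i<M$, sort everything and return $\hat\theta$. Otherwise proceed as follows.

- **Step 1: Pilot sample.** Sort the first $M$ observations of all classes together, using $o(N)$ comparisons. Let $G_i$ be their empirical distributions and $\tilde\theta$ their sample VUS. Let $\psi_i$ be $\varphi_i$ with every $F_j$, $j\ne i$, replaced by $G_j$. Define

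$$T_0=\sum_i\frac1{n_i}\sum_j\psi_i(X_{ij})-(k-1)\tilde\theta.\tag{23}$$

  Since $\psi_i$ is independent of Class $i$, we have $\mathbb ET_0=\theta$.

  Write the full empirical distribution of Class $i$ as $G_i+H_i$, and expand $\hat\theta$ multilinearly. The terms with at most one factor $H_i$ sum to $T_0$. Each $H_i$ assigns the observations deterministic weights with sum zero and sum of squares $1/M-1/n_i$. Taking variances one class at a time shows that a term with $q$ such factors has second moment at most $M^{-q}$. Thus $\mathbb E(T_0-\hat\theta)^2\le4^kM^{-2}=o(1/N)$.

- **Step 2: Truncated search.** The terms of (23) are known for pilot observations. For any other observation $X$ of Class $i$, start a binary search over the $kM+1$ gaps between pilot points.

  The function $\psi_i$ is constant on each gap and jumps by at most $1/M$ in absolute value at each pilot point. After $t$ comparisons, $X$ is confined to a run of gaps separated by at most $kM2^{-t}$ pilot points. Let $\psi^0$ be the value on the leftmost gap of the run. Stop as soon as one of the following rules applies, checking them in order.

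  (a) If $\psi_i$ varies by at most $\eta$ over the gaps of the run, report $\psi^0$ with probability $1-\eta$. With probability $\eta$, finish the search and report $\psi^0+[\psi_i(X)-\psi^0]/\eta$.

  (b) If $t=d$, choose one of the $K$ pilot points inside the run uniformly, say $y$, and compare it with $X$. Report $\psi^0+K\,\mathcal I(y<X)\,[\psi_i(y+)-\psi_i(y-)]$.

  Given the data, the report has mean $\psi_i(X)$. Its variance is at most $\eta$ in case (a), and at most $(K/M)^2\le k^24^{-d}$ in case (b). Obtain $T$ by substituting independently randomized reports into (23). Then $\mathbb E(T\mid\text{data})=T_0$ and

$$\mathbb V(T\mid\text{data})\le\sum_i\frac{\eta+k^24^{-d}}{n_i}.$$

  This proves unbiasedness and (22).

- **Step 3: Cost.** Finishing searches in case (a) costs $\mathcal O(\eta\log N)=o(1)$ comparisons per observation on average. Apart from this, each observation costs at most $d+1$. Observations with $\varphi_i'(X)\ne0$ therefore contribute at most $[p(d+1)+o(1)]N$.

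  Now let $D$ be a piece on which $\varphi_i$ is constant. In each argument, the indicator of an increasing tuple is the indicator of an interval. Replacing one distribution at a time gives

$$\|\psi_i-\varphi_i\|_\infty\le2\sum_j\|G_j-F_j\|_\infty.$$

  By the Dvoretzky–Kiefer–Wolfowitz inequality [15], the right side is at most $\eta/2$ with probability tending to one. On that event, rule (a) applies to every run contained in $D$.

  Hence, apart from finishing a search, an observation in $D$ causes a further comparison at depth $t$ only if its run contains an endpoint of $D$. There are at most two such runs, each of $F_i$-probability at most $k2^{-t}+\eta$. The observation is independent of the pilot sample. Summing over $t\le d$, we find that the piece $D$ contributes at most $4k+o(1)$ comparisons per observation of Class $i$. There are finitely many pieces, and the cost bound follows. □

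*Remark 3:* Let $p>0$, and let $N\to\infty$ and then $\varepsilon\to0$. Theorems 4 and 5 show that an excess variance of $\varepsilon/N$ at a piecewise regular population requires, and can be achieved with,

$$\Big(\frac p2+o(1)\Big)\log\frac1\varepsilon$$

comparisons per observation. The case $k=2$ covers the area under the ROC curve.

## VI. CONCLUSION

In this paper, we have determined how much sorting an unbiased estimator of the VUS needs in the comparison model. For three classes of arbitrary sizes, the worst-case cost of an excess variance $\varepsilon/N$, with $0\le\varepsilon\le1$, is $\log Q+\mathcal O(1)$ comparisons per observation. In $r\le\log Q$ rounds it is of order $rQ^{1/r}$, once $Q$ exceeds an absolute constant. For a fixed piecewise regular population with $p>0$ and proportional class sizes, linearly many comparisons can give any asymptotic efficiency below one, but never efficiency one. The constants in (14) have not been optimized. Whether similar lower bounds hold for algorithms that do arithmetic on the measurements remains open.

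## REFERENCES

[1] B. K. Scurfield, "Multiple-event forced-choice tasks in the theory of signal detectability," *J. Math. Psychol.*, vol. 40, no. 3, pp. 253–269, 1996.

[2] C. T. Nakas and C. T. Yiannoutsos, "Ordered multiple-class ROC analysis with continuous measurements," *Statist. Med.*, vol. 23, no. 22, pp. 3437–3449, 2004.

[3] W. Waegeman, B. De Baets, and L. Boullart, "On the scalability of ordered multi-class ROC analysis," *Comput. Statist. Data Anal.*, vol. 52, no. 7, pp. 3371–3388, 2008.

[4] S. Liu, W. Xu, X. Sun, and Y. Zhang, "Fast and unbiased estimation of volume under ordered three-class ROC surface (VUS) based on dynamic programming," *IEEE Access*, vol. 7, 2019, doi: 10.1109/ACCESS.2019.2915642.

[5] G. Blom, "Some properties of incomplete U-statistics," *Biometrika*, vol. 63, no. 3, pp. 573–580, 1976.

[6] X. Kong and W. Zheng, "Design based incomplete U-statistics," arXiv:2008.04348, 2020.

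[7] I. Hu, D. van Melkebeek, and A. Morgan, "Lower bound techniques in the comparison-query model and applications to inversion minimization," *Theory Comput.*, vol. 20, no. 7, pp. 1–62, 2024.

[8] J. Giesen, E. Schuberth, and M. Stojaković, "Approximate sorting," *Fundam. Inform.*, vol. 90, nos. 1–2, pp. 67–72, 2009.

[9] N. Alon and Y. Azar, "Parallel comparison algorithms for approximation problems," *Combinatorica*, vol. 11, no. 2, pp. 97–122, 1991.

[10] C. B. Bell, D. Blackwell, and L. Breiman, "On the completeness of order statistics," *Ann. Math. Statist.*, vol. 31, no. 3, pp. 794–797, 1960.

[11] W. D. Frazer and A. C. McKellar, "Samplesort: A sampling approach to minimal storage tree sorting," *J. ACM*, vol. 17, no. 3, pp. 496–507, 1970.

[12] M. Aires and J. Kahn, "Balancing extensions in posets of large width," arXiv:2509.11549, 2025.

[13] P. Miłoś and R. Peled, "Delocalization of two-dimensional random surfaces with hard-core constraints," *Commun. Math. Phys.*, vol. 340, no. 1, pp. 1–46, 2015.

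[14] R. P. Stanley, "Two poset polytopes," *Discrete Comput. Geom.*, vol. 1, pp. 9–23, 1986.

[15] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge, U.K.: Cambridge Univ. Press, 1998, chs. 11, 12 and 19.

[16] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, no. 5, pp. 1026–1043, 2015.
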